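\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\tp}{\tilde{\mathbf{p}}}
\newcommand{\pf}{\noindent\emph{\textbf{Proof}}: }
\newcommand{\qed}{{\hspace{\stretch{1}}\rule{1ex}{1ex}}\medskip}
\title{The Session Length Needed for Coalition-Proof Intervention in Contention Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\vspace{-10mm}

\begin{abstract}
A manager who observes the transmission probabilities of selfish users
can deter every coalition by threatening to jam their channel. We
determine how much of this guarantee survives when he must learn from
the channel during a session of $T$ slots. Each of $n$ users keeps one
transmission probability throughout, the manager identifies successful
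senders, and relative gains up to $\epsilon=n^{-\alpha}$ are
tolerated, with $\alpha>0$ fixed and $n\to\infty$. For $\alpha<1/2$
there is a sharp threshold at $T=2e\rho\,n\epsilon^{-2}\ln n$, where
$\rho=(1-\sqrt\alpha)^2$ for $\alpha\le1/4$ and $\rho=1/2-\alpha$
otherwise. The function $\rho$ is the boundary known from sparse
signal detection. Above the threshold, a rule with vanishing loss
protects the symmetric efficient profile against all coalitions, even
with side payments. Below it, under any rule, throughput vanishes at
every pure $\epsilon$-Nash equilibrium in which no user always
transmits. For $\alpha\ge1/2$ the critical order is
$n^{3/2}/\epsilon$, and coalitions of at most two users already force
it. We also give the thresholds for all targets whose transmission
probabilities are of order $1/n$.
\end{abstract}

\section{Introduction}
Selfish users of a random access channel prefer to transmit in every
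slot, and the channel delivers nothing when they all do so. Park and
van der Schaar \cite{park} proposed to control them with a manager who
jams the channel in response to excessive access. Their rule, based on
the total relative deviation (TRD) from a target, supports any
interior target as an equilibrium. It also withstands collusion: by
Proposition 7 of \cite{park}, no coalition can improve on a Pareto
efficient target.

These results require the manager to know the transmission
probabilities. Section 5.2 of \cite{park} suggests estimating them
from the channel states and the identities of successful senders, and
the time spent on estimation is treated as negligible. This leaves
open how long a session must be for the guarantee to hold even
approximately. The question is delicate because jamming hits all users
alike. A false alarm about any one of $n$ users is paid for by
everybody.

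Later work has studied intervention with imperfect monitoring. In
\cite{imperfect}, users choose between two transmission probabilities,
the manager counts idle slots during a test period, and the optimal
rule against unilateral deviations is found. Canzian et al.\
\cite{canzian} compare affine intervention with pricing when estimates
carry uniform noise and users can be punished separately.

A second approach uses the review strategies of repeated games
\cite{radner}. Phan, Park, and van der Schaar \cite{phan} build
nearly efficient access protocols that resist unilateral deviations
when reviews are long enough. Capitaine et al.\ \cite{capitaine}
develop test-then-punish strategies for general games, with a union
bound over players to control false alarms. These are guarantees for
particular families of tests, and they do not say how short the
interaction could be under the best one.

On the negative side, it is known that few members of a large group
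can have much influence on a common noisy outcome \cite{flp,als}.
Sugaya and Wolitzky \cite{sugaya} relate group size, monitoring, and
discounting in repeated games, and show that collective incentives
work only under severe restrictions. Their players can change actions
in every period, whereas a user in \cite{park} commits to one
probability for a session.

In this paper, we find the required session length, optimized over all
adaptive and randomized rules. We keep the assumption of constant
transmission probabilities, consider pure strategy profiles, and
tolerate a relative gain of $\epsilon=n^{-\alpha}$. A target is called
balanced if all its probabilities are of order $1/n$. Our main
results, all for $n\to\infty$, are the following.
\begin{enumerate}
\item For $0<\alpha<1/2$, every balanced target has an explicit sharp
threshold. Above it, a rule with vanishing loss ensures that no
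strategy profile at all gives any user more than $1+\epsilon$ times
its target payoff. Below it, deterring single users already requires
jamming almost all slots. Hence, to first order, protection against
collusion takes no extra time.
\item For $\alpha\ge1/2$, the same guarantee is attainable at a
balanced target if and only if $T\epsilon/n^{3/2}\to\infty$. The lower
bound uses only coalitions of at most two users.
\item A manager who cannot identify senders needs at least order
$n^2/\epsilon$ slots to protect a balanced target against such
coalitions while keeping a non-vanishing throughput.
\end{enumerate}

For the symmetric target, the constant in the first result is given by
the detection boundary of Ingster \cite{ingster} and Donoho and Jin
\cite{donoho} for sparse normal mixtures, which was carried over to
Poisson counts in \cite{arias}. The curve is theirs, and so is the
idea of counting moderately large observations to attain it. Sharp
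constants for detecting one outlying count are given in
\cite{kotekal}. Our contribution is to show that this curve governs an
incentive problem, in a range where a marginally profitable deviation
cannot be detected, and to attain it against all joint deviations. To
our knowledge, no matching bounds on the session length for
coalition-proof intervention have appeared before.

Section 2 sets up the model. Section 3 constructs the intervention
rule, and Section 4 shows that its session length cannot be improved.
Section 5 removes the identities of the senders. Section 6 gives
examples, and Section 7 concludes. The longer proofs are in the
appendices.

\section{Contention Game with a Finite Session}
Let $N=\{1,\ldots,n\}$ be the set of users, with $n\ge2$. Our
assumptions are as follows.
\begin{enumerate}
\item A session has $T$ slots, and users always have packets to send.
\item The manager commits to a rule. Each user $i$ then selects
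$p_i\in[0,1]$ and transmits with that probability in every slot,
independently across users and slots.
\item The \emph{outcome} $y_t$ of slot $t$ is \emph{idle} if no user
transmits, $i$ if user $i$ is the only user to transmit, and
\emph{coll} otherwise.
\item An \emph{intervention rule} decides whether the manager jams
slot $t$ as a function of $y_1,\ldots,y_{t-1}$ and his private
randomness.
\item User $i$ delivers a packet in slot $t$ if $y_t=i$ and the slot
is not jammed.
\end{enumerate}
We let the manager see the outcomes of jammed slots. This only
strengthens the lower bounds, and our construction does not use those
outcomes.

Let $q_y(\bp)$ be the probability of outcome $y$, so that
$q_i(\bp)=p_i\prod_{j\ne i}(1-p_j)$, and let
$\tau(\bp)=\sum_{i\in N}q_i(\bp)$. Let $f$ be the fraction of slots
that are not jammed. We call $A(\bp)=E_{\bp}[f]$ the
\emph{availability} of the channel. The decision to jam slot $t$ is
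independent of $y_t$. Thus, if a packet is worth $k_i>0$ to user $i$,
its expected payoff per slot is
\begin{equation}
u_i(\bp)=k_i\,q_i(\bp)A(\bp),
\end{equation}
and the \emph{throughput} is $\tau(\bp)A(\bp)$.

\begin{definition}
A coalition $S$ \emph{$\epsilon$-blocks} $\bp$ if some $\bp'_S$ gives
$u_i(\bp'_S,\bp_{-S})>(1+\epsilon)u_i(\bp)$ for all $i\in S$. The
profile $\bp$ is an \emph{$\epsilon$-Nash equilibrium} if no single
user $\epsilon$-blocks it, and is \emph{$\epsilon$-pair-proof} if no
coalition of one or two users does. It is
\emph{$\epsilon$-collusion-proof} if
\begin{equation}
u_i(\bp')\le(1+\epsilon)u_i(\bp)\quad
\text{for all }i\in N\text{ and all }\bp'\in[0,1]^n.
\end{equation}
\end{definition}

The last notion is a multiplicative form of strong resilience
\cite{abraham}. It implies the other two. It also bounds the total
payoff of every coalition, and so covers side payments and a
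transmitter that controls several users. Our construction satisfies
this notion, while our lower bounds assume only the weaker ones. We
first note that some tolerance is necessary.

\begin{proposition}\label{p:exact}
For any $T$ and any rule, no profile with $\max_ip_i<1$ and $A(\bp)>0$
is $0$-pair-proof.
\end{proposition}

\pf Suppose that $\bp$ is such a profile. The function $A$ is a
polynomial. If $p_i=0$, a small increase would raise the payoff of
user $i$ from zero to a positive value. Hence $\bp$ is interior, and
the first-order conditions read
$\partial\ln A/\partial\ln p_i=-1$. Let two users $i$ and $j$ multiply
their probabilities by $e^{-x}$. The derivative of $\ln u_i$ at $x=0$
is $-1+p_j/(1-p_j)+2>0$, and likewise for $j$. Both gain, a
contradiction. \qed

The profitable deviation is a joint \emph{reduction} of access, which
makes false alarms rarer. A good rule must discourage it as well as
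excessive access.

From now on, $\epsilon=n^{-\alpha}$ for a fixed $\alpha>0$. The
session length, the rule, and the profiles depend on $n$, and limits
are taken as $n\to\infty$. A target $\tp$ is \emph{balanced} if
$1/(Cn)\le\tilde p_i\le C/n$ for all $i$ and some constant $C$. We
write $\tilde q_i=q_i(\tp)$, which is then of order $1/n$, and number
the users so that $\tilde q_1\le\cdots\le\tilde q_n$. The Nash
bargaining targets of \cite{park} are balanced whenever the ratios of
the bargaining weights are bounded.

\section{Collusion-Proof Intervention}
\subsection{The Critical Session Length}
For $\alpha<1/2$ and $0\le\nu\le1$, define the continuous
nondecreasing function
\begin{equation}
\rho(\nu)=\begin{cases}
0&\text{if }\nu\le2\alpha,\\
\nu/2-\alpha&\text{if }2\alpha\le\nu\le4\alpha,\\
(\sqrt\nu-\sqrt\alpha)^2&\text{if }\nu\ge4\alpha.
\end{cases}
\end{equation}
The \emph{critical session length} of a balanced target is
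\begin{equation}\label{eq:crit}
T^*(\tp)=\frac{2\ln n}{\epsilon^2}\,
\max_{i\in N}\frac{\rho(\log_ni)}{\tilde q_i}.
\end{equation}
It has order $n\epsilon^{-2}\ln n$. The term with index $i$ reflects
the difficulty of policing the $i$ users who are heard least often.

\begin{proposition}\label{p:upper}
Let $\tp$ be balanced. Suppose that either

(i) $\alpha<1/2$ and $\liminf T/T^*(\tp)>1$, or

(ii) $\alpha\ge1/2$ and $T\epsilon/n^{3/2}\to\infty$.

\noindent Then there are intervention rules under which $\tp$ is
$\epsilon$-collusion-proof for all large $n$ and $A(\tp)\to1$.
\end{proposition}

\pf See Appendix A. \qed

\subsection{Flag-Based Intervention}
We now describe the rule used in the proof. Fix $\eta\in(0,1/4)$ and
put
\[
R=\lceil\eta T\rceil,\qquad m_i=(1-2\eta)T\tilde q_i,\qquad
h_i=\lceil m_i+\sqrt{m_i}\ln n\rceil.
\]
An \emph{audit} is a pair $(S,z)$ with $S\subseteq N$ and
$1\le z\le\sqrt{2\ln|S|}$. Given an audit, define
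\[
a_i=\lfloor m_i\rfloor,\qquad d_i=\lceil z\sqrt{m_i}\rceil,\qquad
\theta_i=\prod_{j=1}^{d_i}\frac{m_i}{a_i+j}<1,\qquad
\sigma=2\sqrt{|S|}\,e^{-z^2/4}\ge2.
\]
For a Poisson variable $X$ with mean $\lambda$, let
$F_i(\lambda)=\Pr(X>a_i+d_i)+\theta_i\Pr(X\le a_i)$. The manager
proceeds as follows.
\begin{enumerate}
\item He draws a review length $L$ from the Poisson distribution with
mean $(1-2\eta)T$. If $L>T-R$, he never jams.
\item Otherwise he counts the successes $X_i$ of each user in the
first $L$ slots. As soon as the count of some user $i$ reaches its
quota $h_i$, he jams the rest of the session.
\item If no quota is reached, he draws an audit $(S,z)$ from a
distribution specified in Appendix A. He \emph{flags} user $i\in S$
with probability 1 if $X_i>a_i+d_i$, with probability $\theta_i$ if
$X_i\le a_i$, and with probability 0 otherwise, using independent
coins.
\item If $B$ users are flagged, he jams the last $R$ slots with
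probability
\begin{equation}
G=\left[\frac12+\frac{B-\sum_{j\in S}F_j(m_j)}{4\sigma}\right]_0^1,
\end{equation}
where $[x]_0^1=\min\{\max\{x,0\},1\}$.
\end{enumerate}

Like the TRD-based rule, $G$ is a trimmed linear function of a sum
over users. The difference is that a user with a low count is
sometimes flagged too. Write
$\varphi_\lambda(j)=e^{-\lambda}\lambda^j/j!$. Since the derivative of
$\Pr(X>j)$ in $\lambda$ is $\varphi_\lambda(j)$, we have
\begin{equation}\label{eq:deriv}
F_i'(\lambda)=\varphi_\lambda(a_i+d_i)-\theta_i\varphi_\lambda(a_i)
=\theta_i\,\varphi_\lambda(a_i)\left((\lambda/m_i)^{d_i}-1\right).
\end{equation}
Thus $F_i$ has its global minimum at the target mean $m_i$. In the
classical terminology, each flag is an unbiased test \cite{lehmann}.
The Poisson review length makes the counts independent. Consequently,
nothing that the accomplices of a user do can offset the flags caused
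by its own excess, and all coalitions can be handled by one inequality
for each user.

\section{Limits of Intervention}
\subsection{Deviations by Single Users}
For $\alpha<1/2$, the session length in Proposition \ref{p:upper} is
needed even if users cannot collude and the manager accepts a large
loss. Moreover, he cannot beat the threshold of the symmetric target
by choosing another operating point, unless some user always
transmits.

\begin{proposition}\label{p:nash}
Let $\alpha<1/2$, and let $\bp$ be an $\epsilon$-Nash equilibrium
under an arbitrary intervention rule.

(i) If $\bp$ is balanced and $\limsup T/T^*(\bp)<1$, then
$A(\bp)\to0$.

(ii) If $\max_ip_i<1$ and $\limsup T\epsilon^2/(n\ln n)<2e\rho(1)$,
then $\tau(\bp)A(\bp)\to0$.
\end{proposition}

\pf See Appendix B. \qed

The profiles excluded in (ii) are exactly the Nash equilibria of the
game without a manager \cite[Proposition 1]{park}. They give a
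positive payoff to at most one user. At the symmetric target we have
$\tilde q_i\sim1/(en)$, which yields the following statement.

\begin{corollary}
Let $\alpha<1/2$ and $T\sim2er\,n\epsilon^{-2}\ln n$ for a constant
$r>0$. If $r>\rho(1)$, the profile $(1/n,\ldots,1/n)$ can be made
$\epsilon$-collusion-proof for large $n$ with throughput tending to
$1/e$. If $r<\rho(1)$, throughput tends to zero at all $\epsilon$-Nash
equilibria with $\max_ip_i<1$, whatever the rule.
\end{corollary}

In \cite{ingster,donoho}, $\rho(1)$ is the critical value of $r$ for
detecting that about $1/\epsilon$ out of $n$ standard normal variables
have been shifted by $\sqrt{2r\ln n}$. An informal reason for the
coincidence is that one deviator has to raise the probability of
punishment only by about $\epsilon$, so that $1/\epsilon$ deviators
together would raise it by a constant.

\emph{Remark.} Deterrence takes less time than detection. Let
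$\rho(1)<r<1$, and choose $\eta>0$ with $(1+\eta)^2r<1$. Suppose that
a uniformly chosen user raises its probability from $1/n$ by the
factor $1+(1+\eta)\epsilon$. By Lemma \ref{l:mix} in Appendix B, every
test on the whole session has a vanishing advantage in telling this
from the target. Nevertheless, the flag-based rule holds the gain from
this deviation within the tolerance.

\subsection{Deviations by Pairs}
The constant $\rho(1)$ vanishes as $\alpha$ approaches $1/2$. From
that point on, the lower bound comes from the joint reduction of
access seen in Proposition \ref{p:exact}.

\begin{proposition}\label{p:pair}
Let $\alpha\ge1/2$, and let $\bp$ be $\epsilon$-pair-proof under an
arbitrary intervention rule.

(i) If $\bp$ is balanced and $T=O(n^{3/2}/\epsilon)$, then
$\limsup A(\bp)<1$.

(ii) If $\max_ip_i<1$ and $T=o(n^{3/2}/\epsilon)$, then
$\tau(\bp)A(\bp)\to0$.
\end{proposition}

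\pf See Appendix C. \qed

Applying part (i) along subsequences shows that condition (ii) of
Proposition \ref{p:upper} is necessary as well as sufficient. The idea
of the proof is that availability must fall quickly when one user
transmits more, but must not rise as quickly when two users transmit
less. The TRD-based rule achieves this with a kink at the target. A
finite session limits how closely a kink can be imitated for $n$ users
at once.

\section{Relaxing the Informational Requirement}
The flag-based rule needs to know who sent each successful packet. We
call a rule \emph{anonymous} if it uses only whether each outcome is
idle, a success, or a collision. This includes the manager of
\cite[Section 5.3.3]{park}, who observes only idle slots.

\begin{proposition}\label{p:anon}
Let $\alpha>0$ and $T=o(n^2/\epsilon)$. If $\bp$ is
$\epsilon$-pair-proof under an anonymous rule and $\max_ip_i<1$, then
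$\tau(\bp)A(\bp)\to0$.
\end{proposition}

\pf See Appendix C. \qed

For balanced targets, identifying senders therefore shortens the
session by a factor of order at least $n^{1-\alpha}/\ln n$ when
$\alpha<1/2$, and at least $\sqrt n$ when $\alpha\ge1/2$.

\section{Illustrative Results}
\subsection{Homogeneous Users}
Table 1 evaluates the asymptotic formulas for the symmetric target.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$\alpha$ & Threshold with Identities & Lower Bound without Identities\\
\hline
0.1 & $2.542\,n^{1.2}\ln n$ & order $n^{2.1}$\\
0.25 & $1.359\,n^{1.5}\ln n$ & order $n^{2.25}$\\
0.4 & $0.544\,n^{1.8}\ln n$ & order $n^{2.4}$\\
0.5 & order $n^{2}$ & order $n^{2.5}$\\
1 & order $n^{2.5}$ & order $n^{3}$\\
\hline
\end{tabular}

\medskip Table 1. Session lengths for $n^{-\alpha}$-collusion-proofness
\end{center}

\subsection{Heterogeneous Users}
Let $\alpha<1/2$ and fix $\nu,\omega\in(0,1)$. Give
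$\lceil n^\nu\rceil$ users the weight $\omega_i=\omega$ and the others
the weight $\omega_i=1$. The weighted Nash bargaining target is
$\tilde p_i=\omega_i/\sum_j\omega_j$. It has
$\tilde q_i\sim\omega_i/(en)$, so that
\[
T^*(\tp)\sim2e\max\{\rho(\nu)/\omega,\ \rho(1)\}\,n\epsilon^{-2}\ln n.
\]
For example, with $\alpha=1/4$ and $\omega=1/2$, the low-priority
class raises the leading constant exactly when $\nu>3/4$. A smaller
class costs nothing to first order, although each of its members is
heard only half as often.

\section{Conclusion}
We have determined how long a session must be for intervention to deter
coalitions at a balanced target, when users keep constant transmission
probabilities and the tolerance is $\epsilon=n^{-\alpha}$. For
$\alpha<1/2$ the threshold is sharp, and it is the same for single
users as for arbitrary coalitions. For $\alpha\ge1/2$ the critical
order is $n^{3/2}/\epsilon$. We have not determined the best
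availability at the critical length itself, and we do not claim that
the target is the only equilibrium of our rule. Users who adjust their
probabilities within a session could react to their own counts, and
would require a separate analysis.

\appendix
\section{Proof of Proposition \ref{p:upper}}
Fix $\eta$. Under either hypothesis, there is a constant $c>0$ such
that $m_i\ge n^c$ for all $i$ and large $n$. All estimates below are
uniform over users, audits, and profiles. Define
\[
D(z,s)=e^{-z^2/4}\int_0^se^{-v^2/2}(e^{zv}-1)\,dv,\qquad
W_i(s)=E\left[\frac{\mathbf 1\{i\in S\}D(z,s)}{\sqrt{|S|}}\right],
\]
where the expectation is over the audit.

\begin{lemma}\label{l:flag}
For large $n$ and $0\le s\le2\ln n$,
\[
F_i(m_i)\le2e^{-z^2/2},\qquad
F_i(m_i+s\sqrt{m_i})-F_i(m_i)\ge\tfrac13e^{-z^2/4}D(z,s).
\]
\end{lemma}

\pf We drop the index $i$. For $j\ge a$ we have
$\varphi_m(j+d)\le\theta\varphi_m(j)$, and hence $F(m)\le\theta$.
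Also,
\[
\ln\theta=-\frac{d^2}{2m}+O\left(\frac dm+\frac{d^3}{m^2}\right)
=-\frac{z^2}2+o(1).
\]
This gives the first bound. Now let $\lambda=m+v\sqrt m$ with
$0\le v\le2\ln n$. By Stirling's formula,
$\sqrt m\,\varphi_\lambda(a)=(1+o(1))e^{-v^2/2}/\sqrt{2\pi}$. Moreover,
$d\ln(\lambda/m)=zv\,(1+O(\ln n/\sqrt m))$ and $zv=O(\ln^2n)$. Using
$xe^x\le(1+x)(e^x-1)$ for $x\ge0$, we obtain
$(\lambda/m)^d-1=(1+o(1))(e^{zv}-1)$. The second bound follows by
integrating (\ref{eq:deriv}), since $1/\sqrt{2\pi}>1/3$. \qed

\begin{lemma}\label{l:red}
Suppose that, for large $n$,
\begin{equation}\label{eq:cond}
\frac s{\sqrt{m_i}}\le(1-\eta)\epsilon+\frac\eta{48}W_i(s)
\quad\text{for all }i\in N\text{ and }0\le s\le2\ln n.
\end{equation}
Then $\tp$ is $\epsilon$-collusion-proof for large $n$, and
$A(\tp)\ge1-\eta-o(1)$.
\end{lemma}

\pf Extend the outcomes to an infinite i.i.d.\ sequence, and define
the counts, the audit, the flags, and $G$ from it whether or not step
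3 is reached. Under any profile $\bp$, the counts $X_j$ are
independent Poisson variables with means
$\lambda_j=(1-2\eta)Tq_j(\bp)$.

Call a quantity \emph{negligible} if it is $O(n^{-K})$ for every $K$,
and denote such quantities by $\iota$. By the Chernoff bounds, the
event $L>T-R$ has negligible probability, and so does the event that
some quota is reached under $\tp$. When $L\le T-R$, reaching a quota
causes the last $R$ slots to be jammed. Therefore
\begin{equation}\label{eq:avail}
A(\bp)\le1-\frac RTE_{\bp}[G]+\iota\quad\text{for all }\bp,\qquad
A(\tp)\ge1-\frac RTE_{\tp}[G]-\iota.
\end{equation}
In particular, $A(\tp)\ge1-\eta-o(1)$.

Given the audit, the flags are independent with probabilities
$F_j(\lambda_j)\ge F_j(m_j)$, and the mean of $G$ is nondecreasing in
each of these probabilities. Hence $E_{\bp}[G]\ge E_{\tp}[G]$, audit by
audit. Fix $\bp$ and $i$, write $q_i(\bp)=(1+x)\tilde q_i$, and let
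$s=x\sqrt{m_i}$. We bound the ratio
$u_i(\bp)/u_i(\tp)=(1+x)A(\bp)/A(\tp)$ in three cases.

\noindent\textbf{Case 1.} $s\le0$.

By (\ref{eq:avail}), the ratio is at most $1+\iota$.

\noindent\textbf{Case 2.} $0<s\le2\ln n$.

Consider an audit with $i\in S$, and lower the flag probabilities of
all other users to their target values. The number $B'$ of flags among
those users then has variance at most $2|S|e^{-z^2/2}=\sigma^2/2$. By
Chebyshev's inequality, it is within $\sigma$ of its mean with
probability at least $1/2$. On that event, both $B'$ and $B'+1$ are
within $\sigma+1\le2\sigma$ of $\sum_{j\in S}F_j(m_j)$, so a flag on
user $i$ raises $G$ by $1/(4\sigma)$. Thus the mean of $G$ is affine
in the flag probability of user $i$, with slope at least
$1/(8\sigma)$. Applying Lemma \ref{l:flag} and averaging over audits,
we get
\[
E_{\bp}[G]-E_{\tp}[G]\ge W_i(s)/48.
\]
Since $R/T\ge\eta$, $1/2\le A(\tp)\le1$, and $0<x\le1$, the ratio is
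at most $1+x-\eta W_i(s)/48+\iota$. By (\ref{eq:cond}), this is at
most $1+(1-\eta)\epsilon+\iota\le1+\epsilon$.

\noindent\textbf{Case 3.} $s>2\ln n$.

Now $\lambda_i\ge m_i+2\sqrt{m_i}\ln n$, so $X_i<h_i$ has negligible
probability. If $X_i\ge h_i$ and $L\le T-R$, user $i$ delivers at most
$h_i$ packets in the session. Hence
\[
q_i(\bp)A(\bp)\le h_i/T+\iota=(1-2\eta+o(1))\tilde q_i,
\]
which is less than $\tilde q_iA(\tp)$ for large $n$. \qed

It remains to choose audits that satisfy (\ref{eq:cond}). If
$2\le s_0\le\min\{s,z\}$, integration over $[s_0-1,s_0]$, where
$e^{zv}-1\ge e^{zv}/2$, gives
\begin{equation}\label{eq:D}
D(z,s)\ge\frac12\exp\left(\frac{z^2}4-\frac{(z-s_0+1)^2}2\right).
\end{equation}

\noindent\textbf{Part (i).} For $0<\nu\le1$ and $r>0$, define
\[
\psi(\nu,r)=\begin{cases}
\nu/2-r&\text{if }r\le\nu/4,\\
(\sqrt\nu-\sqrt r)^2&\text{if }\nu/4\le r\le\nu,\\
0&\text{if }r\ge\nu.
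\end{cases}
\]
As $r$ goes from 0 to $\nu$, this function decreases strictly from
$\nu/2$ to 0. When $\nu>2\alpha$, it equals $\alpha$ at $r=\rho(\nu)$.
Therefore
\begin{equation}\label{eq:psi}
r>\rho(\nu)\ \Rightarrow\ \psi(\nu,r)<\alpha,\qquad
r<\rho(\nu)\ \Rightarrow\ \psi(\nu,r)>\alpha.
\end{equation}

Take $\eta$ so small that $(1-\eta)^2(1-2\eta)T\ge(1+\eta)T^*$ for
large $n$. The quantity $\epsilon^2T^*\tilde q_i/(2\ln n)$ is at least
$\rho(\log_ni)$. It is also at least $\rho(1)\tilde q_i/\tilde q_n$,
which is bounded away from zero. So there is a constant $\kappa>0$
with
\begin{equation}\label{eq:margin}
(1-\eta)^2\epsilon^2m_i\ge2\left(\rho(\log_ni)+2\kappa\right)\ln n
\quad\text{for all }i.
\end{equation}
Choose an integer $J$ such that $\rho$ increases by at most $\kappa$
on any interval of length $1/J$. The manager draws $\nu$ uniformly
from $\{1/J,2/J,\ldots,1\}$, sets $r=\rho(\nu)+\kappa$, and uses the
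audit
\[
S=\{1,\ldots,\lceil n^\nu\rceil\},\qquad
z=\sqrt{2\min\{4r,\nu\}\ln n}.
\]

Given a user $i$, consider a value of $\nu$ in this set with
$\nu-1/J\le\log_ni\le\nu$. Then $i\in S$. Condition (\ref{eq:cond}) is
trivial unless $s>(1-\eta)\epsilon\sqrt{m_i}$, and in that case
(\ref{eq:margin}) gives $s\ge\sqrt{2r\ln n}$. Using (\ref{eq:D}) with
$s_0=\min\{z,\sqrt{2r\ln n}\}$, we find
\[
W_i(s)\ge n^{-\nu/2-o(1)}\exp\left(\frac{z^2}4-\frac{(z-s_0)^2}2\right)
=n^{-\psi(\nu,r)-o(1)}.
\]
On the other hand, $s/\sqrt{m_i}\le n^{-\alpha+o(1)}$ for
$s\le2\ln n$. Since $\psi(\nu,r)<\alpha$ for each of the finitely many
values of $\nu$, (\ref{eq:cond}) holds for large $n$.

\medskip
\noindent\textbf{Part (ii).} Let $\bar z=\lfloor\sqrt{2\ln n}\rfloor$.
The manager takes $S=N$ and selects each $z\in\{1,\ldots,\bar z\}$
with probability at least $2^{-z}$. We claim that, for an absolute
constant $c_0>0$ and large $n$,
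\[
W_i(s)\ge c_0s^2/\sqrt n\quad\text{for }0\le s\le2\ln n.
\]
For $s\le2$, this follows from $D(1,s)\ge e^{-9/4}s^2/2$. For $s>2$,
use (\ref{eq:D}) with $z=s_0=\min\{\lfloor s\rfloor,\bar z\}$ to get
$\sqrt n\,W_i(s)\ge2^{-z-1}e^{z^2/4-1/2}$. If $z=\lfloor s\rfloor$,
this is at least a constant times $(z+1)^2\ge s^2$. If $z=\bar z$, it
is $n^{1/2-o(1)}\ge s^2$. This proves the claim. Maximizing a
quadratic in $s$ now yields
\[
\frac s{\sqrt{m_i}}-\frac\eta{48}W_i(s)\le
\frac{12\sqrt n}{c_0\eta m_i}=O(n^{3/2}/T)=o(\epsilon),
\]
so (\ref{eq:cond}) holds.

In both parts, Lemma \ref{l:red} applies for every sufficiently small
fixed $\eta$. Letting $\eta$ decrease to zero slowly enough with $n$
gives $A(\tp)\to1$.

\section{Proof of Proposition \ref{p:nash}}
Let $\xi_i$ indicate that user $i$ transmits in a given slot, and let
$y$ be the outcome of that slot. Given a constant $K$, we call user
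$i$ \emph{light} if $p_i\le K/n$ and
$\Pr(\xi_i=1\mid y=\mathit{coll})\le K/n$.

\begin{lemma}\label{l:light}
Let $\bp$ be an $\epsilon$-Nash equilibrium with $\max_ip_i<1$,
$A(\bp)>0$, and $\tau(\bp)$ bounded away from zero. Then
$\bp\in(0,1)^n$, and for each $\eta>0$ there is a constant $K$ for
which all but at most $\eta n$ users are light. In a balanced profile,
all users are light for a suitable $K$.
\end{lemma}

\pf As in Proposition \ref{p:exact}, a user with $p_i=0$ could raise
its payoff from zero to a positive value. Let $\Lambda=\sum_ip_i$.
Since $\tau(\bp)\le\Lambda e^{1-\Lambda}$, the sum $\Lambda$ is
bounded. Conditioning on the two transmitters with the lowest indices
shows that $E[\sum_i\xi_i\mid y=\mathit{coll}]\le2+\Lambda$. Hence at
most $(2+2\Lambda)n/K$ users fail to be light. In a balanced profile,
$q_{\mathit{coll}}$ is bounded away from zero, and
$\Pr(\xi_i=1\mid y=\mathit{coll})\le p_i/q_{\mathit{coll}}$. \qed

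Put $w_i=(\xi_i-p_i)/(1-p_i)$ and $\bar w_i(y)=E_{\bp}[w_i\mid y]$.
Replacing $p_i$ by $(1+\delta)p_i$ multiplies the law of
$(\xi_1,\ldots,\xi_n)$ by the density $1+\delta w_i$. It therefore
multiplies $q_y$ by $1+\delta\bar w_i(y)$. For a light user and large
$n$,
\begin{equation}\label{eq:score}
|w_i|\le1,\qquad\bar w_i(i)=1,\qquad
E_{\bp}\big[|w_i|\bigm|y\big]\le3K/n\quad\text{for }y\ne i,
\end{equation}
because $|w_i|\le\xi_i+2p_i$, and $\xi_i=0$ unless $y$ is $i$ or
\emph{coll}.

The next lemma uses the inequality of von Bahr and Esseen \cite{vbe}:
for independent variables $V_i$ with mean zero and $1\le\gamma\le2$,
we have $E|\sum_iV_i|^\gamma\le2\sum_iE|V_i|^\gamma$.

\begin{lemma}\label{l:mix}
Fix $0<r<\nu\le1$. Let $\bp\in(0,1)^n$, and let $S$ be a set of
$n^{\nu+o(1)}$ light users. Suppose that $0<\delta\le1$,
$T\delta^2=O(n\ln n)$, and $Tq_i(\bp)\delta^2\le2r\ln n$ for $i\in S$.
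Let $\bp^i$ be $\bp$ with $p_i$ multiplied by $1+\delta$. Then every
randomized function $f$ of $y_1,\ldots,y_T$ with values in $[0,1]$
satisfies
\[
\Big|E_{\bp}[f]-\frac1{|S|}\sum_{i\in S}E_{\bp^i}[f]\Big|
\le n^{-\psi(\nu,r)+o(1)}.
\]
\end{lemma}

\pf Draw a Poisson number $L$ of outcomes with mean $T$, and let
$X=(X_y)$ be their counts. Given $X$, the outcomes appear in uniformly
random order under any profile. Thus
$E[f\,\mathbf 1\{L\ge T\}\mid X]$ is one function of $X$ for all
profiles. It has values in $[0,1]$ and mean $\Pr(L\ge T)E[f]$. The
factor $\Pr(L\ge T)$ is bounded below by an absolute positive
constant. It therefore suffices to bound
$\|Q-|S|^{-1}\sum_{i\in S}Q^i\|_1$, where $Q$ and $Q^i$ are the laws of
$X$ under $\bp$ and $\bp^i$. These are products of Poisson laws.

Let $\hat Q^i$ be obtained from $Q$ by multiplying only the mean of
$X_i$ by $1+\delta$. Bounding the squared $L^1$ distance by the
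chi-square divergence and using (\ref{eq:score}), we get
\begin{equation}\label{eq:side}
\|Q^i-\hat Q^i\|_1^2\le
\exp\Big(T\delta^2\sum_{y\ne i}q_y\bar w_i(y)^2\Big)-1
=O\left(\frac{\ln n}n\right).
\end{equation}
The density of $\hat Q^i$ with respect to $Q$ is
$Z_i=(1+\delta)^{X_i}e^{-\delta Tq_i}$. Under $Q$, these variables are
independent with mean 1. For $1\le\gamma\le2$,
\[
E[Z_i^\gamma]=\exp\big(Tq_i((1+\delta)^\gamma-1-\gamma\delta)\big)
\le\exp\big(\gamma(\gamma-1)Tq_i\delta^2/2\big)\le n^{\gamma(\gamma-1)r}.
\]
Since $|Z_i-1|^\gamma\le Z_i^\gamma+1$, the inequalities of Jensen and
of von Bahr and Esseen give
\[
\Big\|Q-\frac1{|S|}\sum_{i\in S}\hat Q^i\Big\|_1
=E\Big|\frac1{|S|}\sum_{i\in S}(Z_i-1)\Big|
\le4|S|^{1/\gamma-1}n^{(\gamma-1)r}.
\]
With $\gamma=\min\{2,\sqrt{\nu/r}\}$, the right-hand side is
$n^{-\psi(\nu,r)+o(1)}$. This absorbs the error from (\ref{eq:side}),
because $\psi(\nu,r)<1/2$. \qed

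We now prove the proposition. In both parts,
$T=O(n\epsilon^{-2}\ln n)$. Suppose that the conclusion fails. Along a
subsequence, $A(\bp)$ and $\tau(\bp)$ are then bounded away from zero,
and Lemma \ref{l:light} applies. We show below that, along a further
subsequence, there are constants $\nu$ and $0<r_0<\rho(\nu)$ and a set
$S$ of $n^{\nu+o(1)}$ light users such that
\begin{equation}\label{eq:quiet}
Tq_i(\bp)\epsilon^2\le2r_0\ln n\quad\text{for all }i\in S.
\end{equation}
Given this, choose $\kappa>0$ with $r=(1+\kappa)^2r_0<\rho(\nu)$, and
let $\delta=(1+\kappa)\epsilon$. The equilibrium condition gives
$(1+\delta)A(\bp^i)\le(1+\epsilon)A(\bp)$, and so
$A(\bp)-A(\bp^i)\ge\kappa\epsilon A(\bp)/2$. Averaging over $S$ and
using Lemma \ref{l:mix}, we obtain
$A(\bp)\le n^{\alpha-\psi(\nu,r)+o(1)}$. This tends to zero by
(\ref{eq:psi}), which is a contradiction.

\medskip
\noindent\textbf{Part (i).} Let $i^*$ attain the maximum in
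(\ref{eq:crit}) for $\bp$, and pass to a subsequence on which
$\log_ni^*\to\nu$. Since $\rho(\log_ni^*)\ge\rho(1)q_{i^*}/q_n$, we
have $\rho(\nu)>0$. For $i\le i^*$,
\[
Tq_i\epsilon^2\le2\,(T/T^*)\,\rho(\log_ni^*)\ln n.
\]
Thus $S=\{1,\ldots,i^*\}$ satisfies (\ref{eq:quiet}).

\medskip
\noindent\textbf{Part (ii).} Fix a small $\eta>0$, let $S_0$ be a set
of at least $(1-\eta)n$ light users, and let
$\Lambda_0=\sum_{i\in S_0}p_i$. Then
\[
\sum_{i\in S_0}q_i\le\Lambda_0e^{-\Lambda_0+K/n}\le e^{-1+K/n}.
\]
Let $S$ consist of the $\lfloor\eta n\rfloor$ members of $S_0$ with the
smallest $q_i$. Each of them has $q_i\le e^{-1+K/n}/((1-2\eta)n)$. For
small enough $\eta$, the hypothesis on $T$ gives (\ref{eq:quiet}) with
$\nu=1$.

\section{Proofs of Propositions \ref{p:pair} and \ref{p:anon}}
If one of the conclusions fails, it fails along a subsequence on which
$\tau(\bp)$ and $A=A(\bp)$ are bounded away from zero. We work along
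that subsequence. By Lemma \ref{l:light}, we can choose
$\ell=\lfloor n/4\rfloor$ disjoint pairs of light users. Let
$\delta=4\epsilon$. For each chosen pair $\{i,j\}$, consider three
deviations:
\begin{enumerate}
\item User $i$ multiplies its probability by $1+\delta$.
\item User $j$ multiplies its probability by $1+\delta$.
\item Both users multiply their probabilities by $1-\delta$.
\end{enumerate}
After either of the first two, availability is at most
$A(1+\epsilon)/(1+\delta)$. The third multiplies both $q_i$ and $q_j$
by at least $1-\delta$. Since the pair does not $\epsilon$-block
$\bp$, availability after it is at most $A(1+\epsilon)/(1-\delta)$.
The average of the three bounds is $A(1-\epsilon/3+O(\epsilon^2))$,
which is at most $A(1-\epsilon/4)$ for large $n$.

Let $\bar Z$ be the average, over all $3\ell$ deviations, of the
likelihood ratio of $(y_1,\ldots,y_T)$ with respect to $\bp$. The
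fraction $f$ of unjammed slots has variance at most $A(1-A)$. By the
Cauchy--Schwarz inequality,
\[
\epsilon A/4\le E_{\bp}[(f-A)(1-\bar Z)]
\le\sqrt{A(1-A)\,\mathrm{Var}(\bar Z)},
\]
and hence
\begin{equation}\label{eq:odds}
A\le16(1-A)\,\mathrm{Var}(\bar Z)/\epsilon^2.
\end{equation}

Each deviation multiplies $q_y$ by $1+b(y)$ for some function $b$ with
mean zero. For the pair $\{i,j\}$, the three functions are
\[
\delta\bar w_i,\qquad\delta\bar w_j,\qquad
-\delta\bar w_i-\delta\bar w_j+\delta^2E_{\bp}[w_iw_j\mid y].
\]
Every outcome differs from $i$ or from $j$, so (\ref{eq:score}) gives
$|E_{\bp}[w_iw_j\mid y]|\le3K/n$. The terms linear in $\delta$ cancel
in the sum. Therefore the average $\bar b$ of all $3\ell$ functions is
$O(\epsilon^2/n)$ at every outcome.

Write $\langle b,b'\rangle=\sum_yq_yb(y)b'(y)$. The product of the
likelihood ratios of two deviations has mean
$(1+\langle b,b'\rangle)^T\le\exp(T\langle b,b'\rangle)$. On a bounded
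interval, $e^x-1\le x+Cx^2$ for a constant $C$. Thus, provided that
all the numbers $T\langle b,b'\rangle$ are bounded,
\begin{equation}\label{eq:var}
\mathrm{Var}(\bar Z)\le T\langle\bar b,\bar b\rangle
+\frac{CT^2}{9\ell^2}\sum_{b,b'}\langle b,b'\rangle^2,
\end{equation}
where the sum is over ordered pairs of deviations.

\medskip
\noindent\textbf{Proposition \ref{p:pair}.} By (\ref{eq:score}), a
function $b$ belonging to $\{i,j\}$ is $O(\epsilon)$ at the outcomes
$i$ and $j$, which have probability $O(1/n)$. It is $O(\epsilon/n)$
elsewhere. Hence $\langle b,b'\rangle$ is $O(\epsilon^2/n)$ in the
$9\ell$ terms where $b$ and $b'$ belong to the same pair, and
$O(\epsilon^2/n^2)$ in the other terms. Since $\alpha\ge1/2$, we have
$T\epsilon^2/n=O(\epsilon\sqrt n)=O(1)$. So (\ref{eq:var}) applies and
gives
\[
\frac{\mathrm{Var}(\bar Z)}{\epsilon^2}
=O\left(\frac{T\epsilon^2}{n^2}+\frac{T^2\epsilon^2}{n^3}\right).
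\]
The right-hand side is bounded in part (i) and tends to zero in part
(ii). By (\ref{eq:odds}), $A$ is bounded away from 1 in the first case
and tends to zero in the second. Each contradicts the assumed failure.

\medskip
\noindent\textbf{Proposition \ref{p:anon}.} For an anonymous rule,
repeat the derivation of (\ref{eq:odds}) and (\ref{eq:var}) with all
successful outcomes merged into one. For a light user,
$\Pr(\xi_i=1\mid\text{success})=q_i/\tau=O(1/n)$. Therefore
$E_{\bp}[|w_i|\mid y]=O(1/n)$ at all three outcomes. Every $b$ is now
$O(\epsilon/n)$, and $\bar b$ is still $O(\epsilon^2/n)$. It follows
that $T\langle b,b'\rangle=o(\epsilon)$ and
\[
\frac{\mathrm{Var}(\bar Z)}{\epsilon^2}
=O\left(\frac{T\epsilon^2}{n^2}+\frac{T^2\epsilon^2}{n^4}\right)=o(1).
\]
By (\ref{eq:odds}), $A\to0$, which is again a contradiction.

\begin{thebibliography}{99}
\bibitem{park} J. Park and M. van der Schaar, ``Stackelberg contention
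games in multiuser networks,'' \emph{EURASIP J. Adv. Signal Process.},
Article ID 305978, 2009; arXiv:0810.0745.

\bibitem{imperfect} J. Park and M. van der Schaar, ``Designing
incentive schemes based on intervention: The case of imperfect
monitoring,'' arXiv:1012.1672, 2010.

\bibitem{canzian} L. Canzian, Y. Xiao, M. Zorzi, and M. van der
Schaar, ``Pricing and intervention in slotted-Aloha: Technical
report,'' arXiv:1211.3677, 2012.

\bibitem{radner} R. Radner, ``Repeated principal-agent games with
discounting,'' \emph{Econometrica}, vol. 53, 1985.

\bibitem{phan} K. T. Phan, J. Park, and M. van der Schaar,
``Near-optimal deviation-proof medium access control designs in
wireless networks,'' arXiv:1006.3782, 2010.

\bibitem{capitaine} A. Capitaine, A. Scheid, E. Boursier, A. Durmus,
and M. I. Jordan, ``Test-then-punish: A statistical approach to
repeated games,'' arXiv:2603.05619, 2026.

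\bibitem{flp} D. Fudenberg, D. K. Levine, and W. Pesendorfer, ``When
are nonanonymous players negligible?'' \emph{J. Econ. Theory}, vol.
79, 1998.

\bibitem{als} N. I. Al-Najjar and R. Smorodinsky, ``Pivotal players
and the characterization of influence,'' \emph{J. Econ. Theory}, vol.
92, 2000.

\bibitem{sugaya} T. Sugaya and A. Wolitzky, ``Repeated games with many
players,'' manuscript, April 2026.

\bibitem{ingster} Yu. I. Ingster, ``Some problems of hypothesis
testing leading to infinitely divisible distributions,'' \emph{Math.
Methods Statist.}, vol. 6, 1997.

\bibitem{donoho} D. Donoho and J. Jin, ``Higher criticism for
detecting sparse heterogeneous mixtures,'' \emph{Ann. Statist.}, vol.
32, 2004.

\bibitem{arias} E. Arias-Castro and M. Wang, ``The sparse Poisson
means model,'' arXiv:1505.01247, 2015.

\bibitem{kotekal} S. Kotekal, J. Chhor, and C. Gao, ``Locally sharp
goodness-of-fit testing in sup norm for high-dimensional counts,''
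arXiv:2409.08871, 2024.

\bibitem{abraham} I. Abraham, D. Dolev, and J. Y. Halpern, ``Lower
bounds on implementing robust and resilient mediators,''
arXiv:0704.3646, 2007.

\bibitem{lehmann} E. L. Lehmann and J. P. Romano, \emph{Testing
Statistical Hypotheses}, 3rd ed. Springer, 2005.

\bibitem{vbe} B. von Bahr and C.-G. Esseen, ``Inequalities for the
$r$th absolute moment of a sum of random variables, $1\le r\le2$,''
\emph{Ann. Math. Statist.}, vol. 36, 1965.
\end{thebibliography}

\end{document}
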